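\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{On the Storage Saving of Linear Capacity-Achieving\\ Private Information Retrieval Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compared with replication, a capacity-achieving private information retrieval code for $K$ messages is known to save less than one message of storage per database on average. We ask how much of this last message can really be saved as $K$ grows, and whether the answer depends on the alphabet. We study single-round, zero-error linear codes over a finite field, with any message length and any number of queries. For two databases, the minimum average storage is exactly $K-1/2$ messages in characteristic two, and exactly $K-K/2^K$ in odd characteristic. For $N$ databases and $K$ sufficiently large in terms of $N$, no database can save more than $O(\sqrt{\log\log N/\log N})$ of a message over any finite field, although the optimal average saving for two messages is $1-1/N$. The lower bounds also hold for linear codes that only approach the capacity.
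\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ databases, and no single database learns which one. Sun and Jafar \cite{SJcap} found the minimum download cost when every database holds all the messages. The download cost is also known when each message is stored with a maximum distance separable code \cite{BU}, or in uncoded pieces \cite{AKT}.

Tian \cite{Tian} studied how much storage is needed to keep the download cost at its minimum, when the storage code is arbitrary. He showed that the average storage per database, measured in messages, satisfies $\alpha\geq K-1+N^{-K}$, and improved this to $\alpha\geq 4/3$ for $N=K=2$. In that smallest case the optimum for linear codes is $3/2$ \cite{SJmulti}, and nonlinear codes can approach the capacity with $\alpha\approx1.4387$ \cite{TSCstorage}. Guo, Zhou and Tian \cite{GZT} gave further entropic bounds on the storage-download tradeoff, as well as a binary capacity-achieving code with $\alpha=K-1/2$ for $N=2$ and every $K$.

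The saving $K-\alpha$ is thus less than one message, and in the binary two-database code it stays at one half however many messages there are. That code rests on the identity $(a+b)+(b+c)=a+c$, which holds only in characteristic two. The model and the bounds of \cite{Tian}, on the other hand, treat all alphabets alike. This leads to the question considered here: does the saving survive when the number of messages grows, and does its survival depend on the alphabet?

We answer this question for linear codes in two regimes. For two databases we determine the minimum storage for every $K$ and every finite field (Theorem \ref{thm:two}). The code of \cite{GZT} is optimal in characteristic two. In odd characteristic the optimal saving is only $K/2^K$, and a new code attains it. Dependence on the characteristic is familiar in network coding \cite{DFZ}, but to our knowledge it has not been observed for the storage cost of PIR. For many databases we show that no field helps: once $K$ is large enough in terms of $N$, the saving of each database is bounded by a quantity that tends to zero with $N$ (Theorem \ref{thm:many}). In this regime linear codes must replicate all but a vanishing fraction of one message, which closes, for such codes, the gap of one message left in \cite{Tian}. The second result is asymptotic, and the thresholds in its proof are very large. Neither lower bound is claimed for nonlinear codes.

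\section{Problem Definition}

We use the model of \cite{Tian} with its operational costs, and specialize it to linear answers.

\subsection{Linear Codes}

Let $N,K\geq2$, let $[K]=\{1,\ldots,K\}$, and let $\F$ be a finite field. The messages $W_1,\ldots,W_K$ are independent and uniform on $\F^L$. Database $n$ stores a function of the messages with values in a set $\mathcal{S}_n$. To retrieve $W_k$, the user draws a private key from a finite set and sends one query to each database. The answer is a string over $\F$ computed from the query and the stored content, and its length depends only on the query. The user must recover $W_k$ without error, and the distribution of each individual query must not depend on $k$.

The storage costs are $\alpha_n=L^{-1}\log_{|\F|}|\mathcal{S}_n|$, and $\alpha$ is their average. The download cost $\beta$ is the expected total answer length divided by $NL$. Its minimum is \cite{SJcap}
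\begin{align}
\beta_0=\frac1N+\frac1{N^2}+\cdots+\frac1{N^K}.
\end{align}

\begin{definition}
A code is linear over $\F$ if, for every query, each answer symbol is a linear form in the $KL$ message symbols.
\end{definition}

Let $V_k$ be the $L$-dimensional space of linear forms in $W_k$, and let $V=V_1\oplus\cdots\oplus V_K$. For $T\subseteq[K]$, put $V_T=\bigoplus_{k\in T}V_k$, and let $\pi_T$ be the coordinate projection of $V$ onto $V_T$. We omit the braces around singletons. For a subspace $A\subseteq V$, write
\begin{align}
A(T)\triangleq A\cap V_T
\end{align}
for the forms in $A$ that involve only the messages in $T$.

Let $A_n^{[k]}$ be the random subspace spanned by the answer of database $n$ when $W_k$ is requested. Correctness means that
\begin{align}
V_k\subseteq A_1^{[k]}+\cdots+A_N^{[k]}.\label{eqn:correct}
\end{align}
By privacy the distribution of $A_n^{[k]}$ does not depend on $k$, and we write $A_n$ when only this distribution matters. Let $S_n$ be the sum of all possible values of $A_n$. The stored content determines every form in $S_n$, so $\alpha_n\geq\dim S_n/L$. Equality holds when the database stores a basis of $S_n$.

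\subsection{Storage Costs at Capacity}

\begin{definition}
A vector $(\alpha_1,\ldots,\alpha_N)$ is linearly achievable at capacity over $\F$ if it is the limit of the storage costs of a sequence of linear codes over $\F$ with $\beta\to\beta_0$. The infimum of the averages of such vectors is denoted by $\alpha_\F(N,K)$.
\end{definition}

In all converse proofs we fix such a sequence, and $o(L)$ denotes a quantity whose ratio to $L$ tends to zero along it. For jointly distributed random subspaces, write
\begin{align}
X\preceq Y\quad\text{if}\quad \E\left[\dim X-\dim(X\cap Y)\right]=o(L),
\end{align}
and write $X\simeq Y$ if $X\preceq Y$ and $Y\preceq X$. The relation $\preceq$ is transitive, and it implies $\E\dim X\leq\E\dim Y+o(L)$. It is preserved by sums, by applying a linear map to both sides, and by intersecting both sides with a subspace. For a single code with $\beta=\beta_0$, it is ordinary inclusion.

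The following lemma collects the equality conditions in the converse of \cite{SJcap}. It is an approximate subspace version of the analysis in \cite[Section 4]{TSCsize}, and it is proved in Appendix \ref{app:A}. Denote the interference space by $J^{[k]}=\pi_{[K]\setminus k}\sum_nA_n^{[k]}$.

\begin{lemma}\label{lem:basic}
For every $k\in[K]$, every database $n$ and every $T\subseteq[K]$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the kernel of the summation map $\bigoplus_{n'}A_{n'}^{[k]}\to V$ has expected dimension $o(L)$;
\item $\pi_{[K]\setminus k}A_n^{[k]}\simeq J^{[k]}$, and $\E\dim J^{[k]}\leq L/(N-1)+o(L)$;
\item if $k\notin T$, then $\pi_TA_n^{[k]}(T\cup k)\simeq\sum_{n'}A_{n'}^{[k]}(T)$;
\item $\sum_{n'}\E\dim A_{n'}(T)=L\sum_{i=K-|T|}^{K-1}N^{-i}+o(L)$;
\item $V\preceq S_n+V_k$.
\end{enumerate}
\end{lemma}

\section{Bounds over Arbitrary Fields}

We first give a bound that is tight for two messages, and then show that it is far from tight when there are many databases and many more messages.

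\subsection{A Bound for All Parameters}

The first bound holds because the databases together must store each message in the clear.

\begin{theorem}\label{thm:general}
For every finite field $\F$ and all $N,K\geq2$,
\begin{align}
\alpha_\F(N,K)\geq K-1+\frac1N.
\end{align}
\end{theorem}
\begin{proof}
Let $D=\sum_n(S_n\cap V_1)$. We claim that $\pi_1A_n(T)\preceq D$ for all $n$ and all $T\ni1$. This is clear for $T=\{1\}$. If it holds for $T$ and $k\notin T$, then Lemma \ref{lem:basic}(iii) gives
\begin{align}
\pi_1A_n^{[k]}(T\cup k)\preceq\sum_{n'}\pi_1A_{n'}^{[k]}(T)\preceq D,
\end{align}
which proves the claim by induction. Taking $T=[K]$ and using (\ref{eqn:correct}), we get $V_1\preceq D$. Hence $\sum_n\dim(S_n\cap V_1)\geq L-o(L)$. By Lemma \ref{lem:basic}(v),
\begin{align}
\dim S_n=\dim(S_n+V_1)-L+\dim(S_n\cap V_1)=(K-1)L+\dim(S_n\cap V_1)-o(L).
\end{align}
Averaging over $n$ completes the proof.
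\end{proof}

For comparison we compute the storage needed by the code of Tian, Sun and Chen \cite{TSCsize}, with a suitable index group. The case $N=2$ of (\ref{eqn:primepower}) is Construction-A of \cite{GZT}.

\begin{proposition}\label{prop:tsc}
For every finite field, $\alpha_\F(N,2)\leq1+1/N$. If $\F$ has characteristic $p$ and $N=p^\nu$, then for every $K\geq2$,
\begin{align}
\alpha_\F(N,K)\leq K-\frac{\nu-1+1/N}{N-1}.\label{eqn:primepower}
\end{align}
\end{proposition}
\begin{proof}
Index the databases by an abelian group $G$ of order $N$. Take $L=N-1$, and view each message as a function $W_j:G\to\F$ with $W_j(0)=0$. To retrieve $W_k$, draw $q_j\in G$ independently and uniformly for $j\neq k$. Send to database $n$ the vector $q$ whose $k$-th entry makes $\sum_jq_j=n$. The answer is $\sum_jW_j(q_j)$, and it is omitted when $q=0$. Each query is uniform among the vectors with the given sum, the differences of the answers give $W_k$, and $\beta=\beta_0$.

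If $K=2$, database $0$ has $N-1$ nonempty answers and every other database has $N$. Storing these gives $\alpha\leq1+1/N$. For (\ref{eqn:primepower}), take $G=\F_p^\nu$. If $\chi:G\to\F$ is additive and $\chi(n)=0$, then all answers of database $n$ vanish at $W_1=\cdots=W_K=\chi$. These maps $\chi$ form an $\F$-space of dimension $\nu$ for $n=0$ and $\nu-1$ otherwise, and the codimension of $S_n$ in $V$ is at least as large.
\end{proof}

\begin{corollary}\label{cor:K2}
For every finite field and every $N\geq2$, we have $\alpha_\F(N,2)=1+1/N$.
\end{corollary}

\subsection{Many Messages Force Almost Full Replication}

With two messages and many databases, almost a whole message can therefore be saved. Our first main result shows that with many messages almost nothing can.

\begin{theorem}\label{thm:many}
Let $M$ be a positive integer and let $N\geq(3M)^{32M^2}$. There is a $K_0=K_0(N,M)$ such that, for $K\geq K_0$ and every finite field $\F$, every vector that is linearly achievable at capacity over $\F$ satisfies
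\begin{align}
\alpha_n\geq K-\frac4M,\qquad n=1,2,\ldots,N.
\end{align}
\end{theorem}

Taking $M=\lfloor\frac16\sqrt{\log N/\log\log N}\rfloor$ gives the following consequence.

\begin{corollary}\label{cor:many}
As $N\to\infty$, uniformly over finite fields $\F$,
\begin{align}
\limsup_{K\to\infty}\big(K-\alpha_\F(N,K)\big)=O\left(\sqrt{\frac{\log\log N}{\log N}}\right).
\end{align}
\end{corollary}

By (\ref{eqn:primepower}), the right-hand side cannot be replaced by $o(\log N/N)$.

It suffices to prove the theorem for database $1$. For $U\subseteq[K]$, let
\begin{align}
Z_U\triangleq\{\xi\in V:\pi_U\xi\in S_1\}.
\end{align}
For a nonempty family $\cU$ of subsets of $[K]$, let $r(\cU)$ be the rank over $\F$ of their indicator vectors. For a subspace $A$, and a set $T\subseteq[K]$ containing all members of $\cU$, define
\begin{align}
\Delta(\cU,A)&\triangleq\dim A-\dim\sum_{U\in\cU}(A\cap Z_U),\\
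c_n(\cU,T)&\triangleq\lim\frac{N^{K-|T|}}{L}\,\E\,\Delta(\cU,A_n(T)),\qquad c(\cU,T)\triangleq\sum_nc_n(\cU,T).
\end{align}
There are finitely many such quantities, and we pass to a subsequence of codes along which all the limits exist. Lemma \ref{lem:basic}(iv) gives $0\leq c(\cU,T)\leq2$.

\begin{lemma}\label{lem:c}
These quantities have the following properties.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The function $\cU\mapsto-c_n(\cU,T)$ is nondecreasing and submodular.
\item If $T\in\cU$, then $c_1(\cU,T)=0$. If the union of $\cU$ is a proper subset of $T$, then $c_1(\cU,T)=c(\cU,T)/N$.
\item If $T\subseteq T'$, then $0\leq c(\cU,T)-c(\cU,T')\leq\sum_{U\in\cU}\big[c(\{U\},T)-c(\{U\},T')\big]$.
\item If the members of $\cU$ have a common element, then $K-\alpha_1\leq c(\cU,T)+r(\cU)/(N-1)$.
\end{enumerate}
\end{lemma}

By (d), we need a family that makes $c$ small and has rank much smaller than $N$. Part (b) lets each new set remove a fraction $1/N$ of $c$. A chain of sets is of no use, since each of its members also adds one to the rank. We use grids instead: the $m^2$ unions of a member of one $m$-chain with a member of another, on disjoint ground sets, have rank at most $2m$.

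The sets of a grid must be compared at a common $T$. The next lemma, proved by the usual pigeonhole argument over scales, finds a collection of sets on which $T$ hardly matters.

\begin{lemma}\label{lem:blocks}
Let $C\geq2$ be an integer and let $\eta>0$. If $K$ is large enough in terms of $C$ and $\eta$, there are disjoint nonempty sets $B_0,B_1,\ldots,B_C\subseteq[K]$ with the following property. Call a set admissible if it is the union of $B_0$ with some (possibly none) of the blocks $B_1,\ldots,B_C$. Let $T^*$ be the largest admissible set, and put $f(\cU)=c(\cU,T^*)$. Then
\begin{align}
f(\cU)\leq c(\cU,T)\leq f(\cU)+\eta\label{eqn:stable}
\end{align}
whenever $T$ is admissible and $\cU$ is a nonempty family of admissible proper subsets of $T$.
\end{lemma}

The last lemma is the grid argument. Its parameters are
\begin{align}
m=8M^2,\qquad a_s=m(4M^2m)^{m-s},\qquad R_s=a_1a_2\cdots a_s,\qquad s=1,\ldots,m.\label{eqn:param}
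\end{align}

\begin{lemma}\label{lem:grid}
Let $N\geq(3M)^{32M^2}$, and take $\eta=N^{-2}$ in Lemma \ref{lem:blocks}. Let $\cP$ be a nonempty family of admissible sets with $f(\cP)\geq1/M$, which leaves at least $m+R_m$ blocks unused. Then there is a nonempty family $\cU$ of admissible sets, using at most $m+R_m$ new blocks, such that
\begin{align}
f(\cP\cup\cU)\leq f(\cP)-\frac{M\,r(\cU)}{N}.
\end{align}
\end{lemma}

Theorem \ref{thm:many} follows by applying this lemma repeatedly. The three lemmas and the theorem are proved in Appendix \ref{app:B}.

\section{An Exact Characterization for Two Databases}

For two databases the linear optimum can be found exactly, and it depends on the field.

\begin{theorem}\label{thm:two}
For every $K\geq2$ and every finite field $\F$,
\begin{align}
\alpha_\F(2,K)=\begin{cases}K-\dfrac12,&\text{if $\F$ has characteristic two},\\[2ex] K-\dfrac{K}{2^K},&\text{if $\F$ has odd characteristic}.\end{cases}
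\end{align}
In both cases the value is attained by a linear code with $\beta=\beta_0$.
\end{theorem}

For $K=2$ both expressions equal the known value $3/2$ \cite{SJmulti,TSCstorage}. They first differ at $K=3$, where they are $5/2$ and $21/8$.

Messages over any field can be written as $\lceil L\log_2|\F|\rceil$ bits and retrieved with the binary code, with the answers packed back into field symbols. The rounding losses vanish as $L\to\infty$, which gives the next corollary.

\begin{corollary}
Let $N=2$, $K\geq3$, and let $\F$ have odd characteristic. Nonlinear codes over $\F$ can approach the capacity with a limiting storage cost smaller than the linear optimum by $1/2-K/2^K$.
\end{corollary}

In characteristic two, Theorem \ref{thm:two} follows from Theorem \ref{thm:general} and Proposition \ref{prop:tsc}. In the rest of this section the characteristic is odd.

\subsection{A Parity Obstruction}

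For $K=3$, the nonzero answers of the binary code are the seven points of the Fano plane, and the three answers of one database are dependent only in characteristic two. The same mechanism underlies \cite{DFZ}. We use it to show that whatever one database omits is determined by the single-message forms in one answer of the other database.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:two}]
Let $Y=A_2$ and $D=S_1+\sum_kY(\{k\})$. We prove by induction on $|T|$ that
\begin{align}
\pi_UY(T)\preceq D\qquad\text{for all }U,T\subseteq[K].\label{eqn:claim}
\end{align}
This is clear for $|T|\leq1$, so let $|T|\geq2$.

Say that two random subspaces form a $k$-pair if they are distributed as $(A_1^{[k]},A_2^{[k]})$. By privacy, a random answer space of either database can be completed to a $k$-pair, for any $k$, by drawing its partner from the conditional distribution. For $k\in T$, complete $Y$ to a $k$-pair $(X,Y)$. Lemma \ref{lem:basic}(iii), the inclusion $X\subseteq S_1$ and the induction hypothesis give
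\begin{align}
\pi_{T\setminus k}Y(T)\preceq X(T\setminus k)+Y(T\setminus k)\preceq D.\label{eqn:one}
\end{align}

If $|T|\geq3$, take distinct $i,j,k\in T$ and put $R=T\setminus\{i,j,k\}$. Draw in turn an $i$-pair $(X,Y)$, a $j$-pair $(X,Y')$ and a $k$-pair $(X',Y')$. This is a path of answers of the kind used in \cite[Section 4.2]{Tian}. Applying Lemma \ref{lem:basic}(iii) to each pair gives
\begin{align}
\pi_RY(T)&\preceq\pi_RY(T\setminus i)+\pi_RX(T\setminus i),\notag\\
\pi_RX(T\setminus i)&\preceq\pi_RX(R\cup k)+\pi_RY'(R\cup k),\notag\\
\pi_RY'(R\cup k)&\preceq Y'(R)+X'(R).
\end{align}
The other direction of Lemma \ref{lem:basic}(iii) gives
\begin{align}
\pi_RX(R\cup k)\preceq\pi_RY(T\setminus j),\qquad Y'(R)\preceq\pi_RX(R\cup j)\preceq\pi_RY(T\setminus k).
\end{align}
Since $X'\subseteq S_1$, the induction hypothesis now yields
\begin{align}
\pi_RY(T)\preceq S_1+\pi_RY(T\setminus i)+\pi_RY(T\setminus j)+\pi_RY(T\setminus k)\preceq D.\label{eqn:three}
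\end{align}
Every $\xi\in V_T$ satisfies
\begin{align}
2\xi=\pi_{T\setminus i}\xi+\pi_{T\setminus j}\xi+\pi_{T\setminus k}\xi-\pi_R\xi.
\end{align}
As $2\neq0$ in $\F$, (\ref{eqn:one}) and (\ref{eqn:three}) imply $Y(T)\preceq D$. If instead $T=\{i,j\}$, the same conclusion follows from (\ref{eqn:one}) and $\xi=\pi_{T\setminus i}\xi+\pi_{T\setminus j}\xi$. In both cases $\pi_kY(T)\subseteq Y(T)+\pi_{T\setminus k}Y(T)\preceq D$ for every $k\in T$, and (\ref{eqn:claim}) follows.

In particular $Y\preceq D$. Completing $Y$ to a $k$-pair and using (\ref{eqn:correct}) gives $V_k\preceq D$ for every $k$. Therefore
\begin{align}
KL\leq\dim S_1+\sum_k\E\dim A_2(\{k\})+o(L).
\end{align}
Add the same inequality with the databases exchanged. By Lemma \ref{lem:basic}(iv) with $|T|=1$, the result is $2K\leq\alpha_1+\alpha_2+K2^{1-K}$.
\end{proof}

\subsection{A Matching Code}

Let $L=2^{K-1}$. Fix a linear map $\rho:V\to\F^K$ whose restriction to each $V_l$ is surjective. Database $1$ stores a basis of $\ker\rho$, and database $2$ stores everything. The storage cost is then
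\begin{align}
\alpha=\frac{(KL-K)+KL}{2L}=K-\frac{K}{2^K}.
\end{align}
As in the code of \cite{SJlength}, the user downloads one form for each nonempty set of messages. Sets of even size go to database $1$, and sets of odd size to database $2$. The difficulty is to keep the even forms inside $\ker\rho$ without letting the odd forms reveal the desired index.

An \emph{even frame} is a family of forms $x_T\in V_T$, indexed by the nonempty sets of even size, with two properties. First, for each $l$, the forms $\pi_lx_T$ with $T\ni l$ are linearly independent. Second, there is a basis $e_1,\ldots,e_K$ of $\F^K$ such that
\begin{align}
\rho\pi_ix_{ij}=e_i+e_j,\qquad \rho\pi_jx_{ij}=-(e_i+e_j),\qquad \rho\pi_lx_T=0\ \text{ for all $l$ if }|T|\geq4.\label{eqn:even}
\end{align}
An \emph{odd frame} is a family $y_T\in V_T$, indexed by the sets of odd size, with the same independence property and with a basis $g_1,\ldots,g_K$ of $\F^K$ such that
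\begin{align}
\rho y_i=g_i,\qquad \rho\pi_iy_{ijl}=g_j-g_l,\qquad \rho\pi_ly_T=0\ \text{ for all $l$ if }|T|\geq5.\label{eqn:odd}
\end{align}
Here a list of distinct indices denotes the form of the corresponding set, multiplied by the sign of the permutation that sorts the list. Thus $x_{ji}=-x_{ij}$ and $y_{ijl}=y_{jli}=-y_{jil}$, and (\ref{eqn:odd}) prescribes all three components of $y_{ijl}$. Every form of an even frame lies in $\ker\rho$.

Let $\Gamma$ be the finite group of linear automorphisms of $V$ that preserve $\ker\rho$ and every $V_l$. The following lemma is proved in Appendix \ref{app:C}.

\begin{lemma}\label{lem:frames}
The group $\Gamma$ acts transitively on the even frames and on the odd frames. For every $k$ there are an even frame $x^{[k]}$ and an odd frame $y^{[k]}$ whose forms together span a space containing $V_k$.
\end{lemma}

To retrieve $W_k$, the user draws $\gamma\in\Gamma$ uniformly, and requests $\gamma x^{[k]}$ from database $1$ and $\gamma y^{[k]}$ from database $2$. The code is correct because $\gamma V_k=V_k$. It is private because each query is uniform over the frames of its parity, whatever $k$ is. The download is $2^K-1$ symbols, so $\beta=1-2^{-K}=\beta_0$. This completes the proof of Theorem \ref{thm:two}.

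\section{Conclusion}

We studied how much of one message a linear PIR code can save at capacity. With two databases the optimal average saving is $1/2$ in characteristic two and $K/2^K$ otherwise. With many databases and sufficiently many messages, the saving is close to zero over every finite field. The rate in Corollary \ref{cor:many} is far from the saving of order $\log N/N$ given by Proposition \ref{prop:tsc}, and we have not determined the linear optimum when $N,K\geq3$. The proofs use intersections of subspaces, so they leave open whether nonlinear codes can keep a constant saving in the regime of Theorem \ref{thm:many}.

\appendix
\section{Proof of Lemma \ref{lem:basic}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
Let $d(T)=\sum_n\E\dim\pi_TA_n$. Fix $k$, and write $A=\sum_nA_n^{[k]}$. By (\ref{eqn:correct}), $A=V_k\oplus J^{[k]}$. For $T\ni k$ we therefore have
\begin{align}
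\sum_n\dim\pi_TA_n^{[k]}\geq\dim\pi_TA=L+\dim\pi_{T\setminus k}A\geq L+\frac1N\sum_n\dim\pi_{T\setminus k}A_n^{[k]}.\label{eqn:chain}
\end{align}
Put $\epsilon(T)=d(T)-L\sum_{i=0}^{|T|-1}N^{-i}$. Taking expectations in (\ref{eqn:chain}) gives $\epsilon(T)\geq\epsilon(T\setminus k)/N$ for every $k\in T$. Also $\epsilon(\emptyset)=0$ and $\epsilon([K])\leq NL(\beta-\beta_0)$. Hence $0\leq\epsilon(T)\leq N^K\epsilon([K])=o(L)$ for all $T$. It follows that both inequalities in (\ref{eqn:chain}) have expected slack $o(L)$.

For $T=[K]$, the slack in the first inequality is the dimension in (i). The slack in the second gives $\pi_{[K]\setminus k}A_n^{[k]}\simeq J^{[k]}$ and $\E\dim J^{[k]}=d([K]\setminus k)/N+o(L)$, which proves (ii). Part (iv) follows from $\dim A_n(T)=\dim A_n-\dim\pi_{[K]\setminus T}A_n$.

For (iii), part (ii) gives
\begin{align}
\pi_TA_n^{[k]}(T\cup k)=\big(\pi_{[K]\setminus k}A_n^{[k]}\big)\cap V_T\simeq J^{[k]}\cap V_T=A(T).
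\end{align}
Both $[K]$ and $[K]\setminus T$ contain $k$, so the first inequality in (\ref{eqn:chain}) has expected slack $o(L)$ for both sets. Together with (i), this gives
\begin{align}
\E\dim A(T)=d([K])-d([K]\setminus T)+o(L)=\E\dim\sum_{n'}A_{n'}^{[k]}(T)+o(L).
\end{align}
Since $\sum_{n'}A_{n'}^{[k]}(T)\subseteq A(T)$, part (iii) follows.

Finally, (ii) implies $A_{n'}^{[k]}\preceq A_n^{[k]}+V_k\subseteq S_n+V_k$ for every $n'$. The space $S_n+V_k$ is not random, so by privacy $A_{n'}^{[j]}\preceq S_n+V_k$ for every $j$. Now (\ref{eqn:correct}) gives $V_j\preceq S_n+V_k$ for every $j$, which is (v).
\end{proof}

\section{Proof of Theorem \ref{thm:many}}\label{app:B}

\begin{proof}[Proof of Lemma \ref{lem:c}]
Part (a) holds because the dimension of a sum of subspaces is a nondecreasing submodular function of the set of summands. The first statement of (b) holds because $A_1(T)\subseteq Z_T$.

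Now let $T$ contain all members of $\cU$, and let $j\notin T$. Membership of $\xi$ in $Z_U$ depends only on $\pi_T\xi$. Hence each $A_n(T\cup j)\cap Z_U$ is the full preimage, within $A_n(T\cup j)$, of $\big(\pi_TA_n(T\cup j)\big)\cap Z_U$ under $\pi_T$. As $\cU$ is nonempty, this gives
\begin{align}
\Delta(\cU,A_n(T\cup j))=\Delta(\cU,\pi_TA_n(T\cup j)).
\end{align}
Put $\Sigma=\sum_{n'}A_{n'}^{[j]}(T)$. By Lemma \ref{lem:basic}(iii),
\begin{align}
\E\,\Delta(\cU,A_n(T\cup j))=\E\,\Delta(\cU,\Sigma)+o(L).\label{eqn:same}
\end{align}
The right-hand side does not depend on $n$, which proves the second statement of (b).

Let $X_U=\sum_n\big(A_n^{[j]}(T)\cap Z_U\big)$ and $Y_U=\Sigma\cap Z_U$, so that $X_U\subseteq Y_U$. By Lemma \ref{lem:basic}(i),
\begin{align}
\sum_n\E\,\Delta(\cU,A_n(T))=\E\Big[\dim\Sigma-\dim\sum_{U\in\cU}X_U\Big]+o(L).
\end{align}
Combining this with (\ref{eqn:same}) gives
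\begin{align}
c(\cU,T)-c(\cU,T\cup j)=\lim\frac{N^{K-|T|}}{L}\,\E\Big[\dim\sum_{U\in\cU}Y_U-\dim\sum_{U\in\cU}X_U\Big].
\end{align}
The bracket lies between $0$ and $\sum_U(\dim Y_U-\dim X_U)$. This proves (c) for $T'=T\cup j$, and the general case follows by adding one element at a time.

For (d), let $k$ belong to all members of $\cU$. If $\xi\in A_n^{[k]}\cap Z_U$, then
\begin{align}
\pi_k\xi=\pi_U\xi-\pi_U\pi_{[K]\setminus k}\xi\in S_1+\pi_UJ^{[k]}.
\end{align}
The operators $\pi_U$, $U\in\cU$, span a space of dimension $r(\cU)$. Thus $\sum_U\pi_UJ^{[k]}$ has dimension at most $r(\cU)\dim J^{[k]}$. Since $V_k=\sum_n\pi_kA_n^{[k]}$, we obtain
\begin{align}
\dim(S_1+V_k)\leq\dim S_1+r(\cU)\dim J^{[k]}+\sum_n\Delta(\cU,A_n^{[k]}).
\end{align}
Taking expectations and using Lemma \ref{lem:basic}(ii) and (v) proves (d) for $T=[K]$. The general case follows from (c).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:blocks}]
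Let $\lambda(u,t)$ be the average of $c(\{U\},T)$ over all $U\subseteq T\subseteq[K]$ with $|U|=u$ and $|T|=t$. It lies in $[0,2]$, and it is nonincreasing in $t$ by Lemma \ref{lem:c}(c).

Let $I=\lceil4\cdot3^C/\eta\rceil$ and $K\geq3C^I$. Choose $i\in\{0,\ldots,I-1\}$ and $b\in\{1,\ldots,C^I\}$ independently and uniformly. Then choose disjoint sets uniformly at random with $|B_0|=b$ and $|B_1|=\cdots=|B_C|=C^i$.

Fix the block indices of a pair $U\subsetneq T$ of admissible sets, and let $u=|U|$. Then $|T|\geq u+C^i$ and $|T^*|\leq u+C^{i+1}\leq K$. Given $i$, the size $u$ lies in $\{1,\ldots,2C^I\}$ and takes each value with probability at most $C^{-I}$. Given $i$ and $b$, both $(U,T)$ and $(U,T^*)$ are uniform among nested pairs of their sizes. Consequently
\begin{align}
\E\big[c(\{U\},T)-c(\{U\},T^*)\big]\leq\frac{1}{IC^I}\sum_{u=1}^{2C^I}\sum_{i=0}^{I-1}\big[\lambda(u,u+C^i)-\lambda(u,u+C^{i+1})\big]\leq\frac4I,
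\end{align}
because the inner sum telescopes. There are at most $3^C$ such pairs. Hence for some choice of the blocks, the sum of these nonnegative differences over all pairs is at most $\eta$. Lemma \ref{lem:c}(c) now gives (\ref{eqn:stable}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:grid}]
Put $\ell=ma_1$. By (\ref{eqn:param}),
\begin{align}
6M^2\ell=12M^2(32M^4)^{8M^2}\leq(3M)^{32M^2}\leq N.\label{eqn:Nlarge}
\end{align}
Let $B$ be the union of $\cP$. Pick distinct unused blocks $D_1,\ldots,D_m$ and $D'_1,\ldots,D'_{R_m}$, and define the grid
\begin{align}
U_{s,t}=B\cup(D_1\cup\cdots\cup D_s)\cup(D'_1\cup\cdots\cup D'_t),\qquad 1\leq s\leq m,\quad 1\leq t\leq R_m.
\end{align}
We call $s$ the column and $t$ the row. For families of grid sets, put
\begin{align}
h(\cU)=N\big[f(\cP)-f(\cP\cup\cU)\big],\qquad h(\cU\mid\cL)=h(\cU\cup\cL)-h(\cL).
\end{align}
The function $h$ is nondecreasing and submodular, with $h(\emptyset)=0$. We need a nonempty $\cU$ with $h(\cU)\geq Mr(\cU)$. A single set has rank one, so we may assume that
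\begin{align}
h(\{U\})<M\qquad\text{for every grid set }U.\label{eqn:small}
\end{align}

\emph{Step 1: a largest set always contributes.} Let $T$ be a grid set, and let $\cL$ consist of at most $\ell$ grid sets properly contained in $T$. We claim that
\begin{align}
h(\{T\}\mid\cL)\geq\frac1{2M}.\label{eqn:corner}
\end{align}
Put $\cQ=\cP\cup\cL$. By Lemma \ref{lem:c}(a)--(c) and (\ref{eqn:stable}),
\begin{align}
f(\cQ\cup\{T\})\leq c(\cQ\cup\{T\},T)\leq c(\cQ,T)-c_1(\cQ,T)\leq f(\cQ)+\eta-c_1(\cQ,T).
\end{align}
Thus $h(\{T\}\mid\cL)\geq Nc_1(\cQ,T)-1/N$. For $U\in\cL$, the unions of $\cP$ and of $\cP\cup\{U\}$ are proper subsets of $T$. Submodularity of $-c_1$ and Lemma \ref{lem:c}(b), followed by (\ref{eqn:stable}) and (\ref{eqn:small}), give
\begin{align}
Nc_1(\cQ,T)&\geq c(\cP,T)-\sum_{U\in\cL}\big[c(\cP,T)-c(\cP\cup\{U\},T)\big]\notag\\
&\geq f(\cP)-\sum_{U\in\cL}\Big[\frac{h(\{U\})}{N}+\eta\Big]\geq\frac1M-\frac{\ell(M+1)}{N}.
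\end{align}
Hence $h(\{T\}\mid\cL)\geq1/M-3M\ell/N$, and (\ref{eqn:corner}) follows from (\ref{eqn:Nlarge}).

\emph{Step 2: selecting rows.} We prove the following by induction on $s\leq m$. Every interval of $R_s$ consecutive rows contains $a_s$ rows whose entries in the first $s$ columns form a family $\cU$ with
\begin{align}
h(\cU)\geq\frac{s\,a_s}{4M}.\label{eqn:rows}
\end{align}
The selection below is a finite analogue of the way conditional independence is obtained for spreadable random arrays; see \cite{Kallenberg}.

For $s=1$ the sets form a chain, and (\ref{eqn:rows}) follows from (\ref{eqn:corner}). Suppose the statement holds for some $s<m$. Split an interval of $R_{s+1}$ rows into $a_{s+1}$ intervals of $R_s$ rows. We choose one row from each, in increasing order. Let $\cL$ consist of the first $s+1$ entries of the rows chosen so far. By (\ref{eqn:small}) and (\ref{eqn:param}),
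\begin{align}
h(\cL)\leq Mma_{s+1}=\frac{a_s}{4M}.
\end{align}
The next interval contains $a_s$ rows whose family $\cU$ satisfies (\ref{eqn:rows}), and so $h(\cU\mid\cL)\geq(s-1)a_s/(4M)$. By subadditivity, one of these rows, say $t$, satisfies
\begin{align}
h(\{U_{1,t},\ldots,U_{s,t}\}\mid\cL)\geq\frac{s-1}{4M}.
\end{align}
Choose this row. The set $U_{s+1,t}$ properly contains $U_{1,t},\ldots,U_{s,t}$ and all members of $\cL$, which are at most $\ell$ sets in total. By (\ref{eqn:corner}) it contributes a further $2/(4M)$. Each chosen row therefore increases $h$ by at least $(s+1)/(4M)$, which completes the induction.

For $s=m$ we obtain an $m\times m$ subgrid $\cU$ with $h(\cU)\geq m^2/(4M)=2Mm$. The indicator vector of $U_{s,t}$ is the sum of a vector depending only on $s$ and a vector depending only on $t$. Hence $r(\cU)\leq2m$, and $h(\cU)\geq Mr(\cU)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
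Apply Lemma \ref{lem:blocks} with $C=(2N+1)(m+R_m)$ and $\eta=N^{-2}$. This determines $K_0$, independently of the field. Start with $\cP=\{B_0\}$. As long as $f(\cP)\geq1/M$, enlarge $\cP$ by the family $\cU$ of Lemma \ref{lem:grid}.

Each step lowers $f(\cP)\in[0,2]$ by at least $Mr(\cU)/N\geq1/N$. There are therefore at most $2N$ steps, and enough unused blocks always remain. Moreover, the ranks of the added families sum to at most $2N/M$. The final family has $f(\cP)<1/M$ and $r(\cP)\leq1+2N/M$, and all its members contain $B_0$. Lemma \ref{lem:c}(d) gives
\begin{align}
K-\alpha_1\leq\frac1M+\frac{1+2N/M}{N-1}\leq\frac4M,
\end{align}
where the last step uses $N\geq M+3$.
\end{proof}

\section{Proof of Lemma \ref{lem:frames}}\label{app:C}

\begin{proof}[Proof of Lemma \ref{lem:frames}]
Every $\gamma\in\Gamma$ commutes with the projections $\pi_l$, and satisfies $\rho\gamma=\theta\rho$ for an automorphism $\theta$ of $\F^K$. It therefore maps frames to frames of the same parity.

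Conversely, take two frames of the same parity, and let $\theta$ carry the basis of the first to the basis of the second. Their components in $V_l$ are independent families $(u_a)$ and $(u'_a)$ with $\rho u'_a=\theta\rho u_a$. Choose a basis $(v_b)$ of a complement of the span of the $\rho u_a$ in $\F^K$. Append to the first family preimages in $V_l$ of the $v_b$, and to the second family preimages of the $\theta v_b$. Both families remain independent, and their spans now map onto $\F^K$. Both can thus be completed to bases of $V_l$ by vectors in $\ker\rho$. The map $\gamma_l$ between these bases satisfies $\rho\gamma_l=\theta\rho$ on $V_l$. Hence $\bigoplus_l\gamma_l$ lies in $\Gamma$ and carries the first frame to the second.

Now fix $k$. Take any basis $e_1,\ldots,e_K$ of $\F^K$ and put $g_l=e_l+e_k$ for all $l$. Since $g_k=2e_k$ and the characteristic is odd, $g_1,\ldots,g_K$ is also a basis. In what follows $i,j,l$ are distinct and different from $k$. Choose a basis $\{w_T:T\ni k\}$ of $V_k$ such that, with the same sign convention as for frames,
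\begin{align}
\rho w_k=g_k,\qquad\rho w_{ik}=-g_i,\qquad\rho w_{ijk}=g_i-g_j,\qquad\rho w_T=0\ \text{ if }|T|\geq4.
\end{align}
Such a basis exists because there are $L$ prescribed values and they span $\F^K$. These are the values that (\ref{eqn:even}) and (\ref{eqn:odd}) require of the $k$-th components.

For the even frame, set $\pi_kx_T=w_T$ when $T\ni k$. In $V_i$, condition (\ref{eqn:even}) prescribes $K-1$ linearly independent values and $2^{K-2}-(K-1)$ zeros. Since $V_i\cap\ker\rho$ has dimension $2^{K-1}-K\geq2^{K-2}-(K-1)$, independent forms $\pi_ix_T$ with these values exist. This defines an even frame $x$.

Define the odd family by
\begin{align}
y_k&=w_k,& y_i&=\pi_ix_{ik},\notag\\
y_{ijk}&=w_{ijk}+x_{ij}-y_i+y_j,& y_{ijl}&=\pi_{\{i,j,l\}}x_{\{i,j,l,k\}}+x_{ij}+x_{jl}+x_{li}\quad(i<j<l),\notag\\
y_T&=w_T+x_{T\setminus k}\quad(k\in T,\ |T|\geq5),& y_T&=\pi_Tx_{T\cup k}\quad(k\notin T,\ |T|\geq5).\label{eqn:y}
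\end{align}
We check (\ref{eqn:odd}) for the components other than the $k$-th. We have $\rho y_i=e_i+e_k=g_i$. Using $e_i+e_j=g_i+g_j-g_k$,
\begin{align}
\rho\pi_iy_{ijk}&=(e_i+e_j)-g_i=g_j-g_k,\notag\\
\rho\pi_jy_{ijk}&=-(e_i+e_j)+g_j=g_k-g_i,\notag\\
\rho\pi_iy_{ijl}&=(e_i+e_j)-(e_l+e_i)=g_j-g_l.
\end{align}
The other two components of $y_{ijl}$ follow by cyclic symmetry. For $|T|\geq5$, all components of $y_T$ lie in $\ker\rho$.

The $k$-th components of the $y_T$ with $T\ni k$ are distinct members of the basis $\{w_T\}$. For $i\in T$, the form $\pi_iy_T$ equals $\pm\pi_ix_{T\triangle k}$ plus a combination of forms $\pi_ix_{T'}$ with $T'\setminus k\subsetneq T\setminus k$, where $\triangle$ denotes symmetric difference. This change of variables is triangular, so it preserves independence. Hence $y$ is an odd frame.

Finally, the left column of (\ref{eqn:y}) expresses each $w_T$ with $|T|$ odd through the forms of $x$ and $y$. The right column does the same for each $\pi_Tx_{T\cup k}$ with $|T|$ odd and $k\notin T$, and hence for $w_{T\cup k}=x_{T\cup k}-\pi_Tx_{T\cup k}$. The span of $x$ and $y$ therefore contains a basis of $V_k$.
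\end{proof}

\end{document}
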